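# Limits of consistent norm selection for regularized regression and loss-based learning problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria can consistently select the smallest norm ball that contains an optimal model, and with finitely many covariates the choice of norm is immaterial. We determine for which norms this remains possible, by any method, when there are infinitely many covariates. For coefficients in a separable Banach space, the smallest radius at which the risk reaches its infimum can be consistently estimated if and only if the space contains no copy of $l_1$. One data-driven information criterion then succeeds for every convex Lipschitz loss. The norm of the optimal coefficient vector can be consistently estimated if and only if the space is reflexive. For linear regression on a prescribed dictionary, either quantity is estimable exactly when minimum-norm interpolation of noiseless data always recovers it. The Lasso and the elastic net already fail in univariate trigonometric regression with a continuous design density. There, the coefficients are estimable in $l_q$ for all $q>1$, yet every estimator of their $l_1$ norm is inconsistent outside a meagre set of problems.

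**Keywords**: Information criteria; model selection; generalized linear models; Lasso; infinite dictionaries; Banach spaces; impossibility of consistent estimation

## 1 Introduction

Information criteria (IC) choose among candidate models by adding a complexity penalty to the minimal empirical risk. Their consistency for general losses was established by Sin and White (1996) and, under weaker conditions, by Nguyen (2024), whose criteria are called PanIC. Zhang and Nguyen (2024) apply PanIC to the continuum of balls $\{\beta:\|\beta\|\le k\}$. The target of selection then becomes a number, namely the norm of the optimal model. They show that it is consistently estimated in linear, logistic, Poisson and Gamma regression, with a single argument covering the Lasso, Ridge regression and the elastic net.

That argument needs the balls to be compact. Norm constraints are, however, routinely used with infinitely many covariates, as in kernel methods and in regression over infinite dictionaries (Massart and Meynet, 2011; Bach, 2017). We therefore ask for which norms the norm of the optimal model can still be estimated. We admit every estimator, and require only convergence in probability under each fixed distribution.

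Our contributions are the following.

1. We identify a quantity, the interpolation radius, that is consistently estimable in every well-specified linear regression with bounded covariates. For any prescribed set of covariate vectors, the optimal index or the norm of the optimal model is estimable if and only if it always equals this radius (Theorem 1).
2. We classify the norms. The optimal index is estimable if and only if the coefficient space does not contain $l_1$, and the norm of the optimal model is estimable if and only if the space is reflexive. In both cases one explicit PanIC suffices whenever any estimator does (Theorems 2 and 3).
3. We show that the Lasso and elastic-net complexities cannot be estimated in an identified, well-specified regression on one real variable. Every estimator fails on a topologically generic problem (Theorem 4).

Recent consistency results for IC treat finite-dimensional candidate models (Nguyen and Hirose, 2026) or assume a functional central limit theorem (Westerhout et al., 2024). Convexity was used in place of compactness for stochastic programs by King and Wets (1991). On the negative side, Cai and Low (2011) give minimax rates for the $l_1$ norm of a Gaussian mean, Donoho (1988) rules out upper confidence bounds for complexity functionals, and Robins and Ritov (1997) show that an unknown design can destroy uniform consistency. None of these conclusions excludes pointwise consistency.

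The closest analogue that we know is deterministic. Work of Vinokurov, Petunin and Plichko, combined with Davis and Lindenstrauss (1972), shows that every known injective operator on a separable space has a regularizable inverse exactly when the space is quasi-reflexive; see Ostrovskii (2001). With an unknown design we find that the boundary is reflexivity. Moreover, in our trigonometric example the difficulty disappears if the design is known.

Several of our tools are borrowed. Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Replacing a distribution by a large sample from it is a familiar device in distribution-free inference (Barber, 2020). Our positive result uses the linearization argument of Guigues et al. (2017), a statistic modelled on the optimality gap of Mak et al. (1999), and the Glivenko–Cantelli theory of Talagrand (1984) and van Handel (2013).

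Section 2 gives the framework and the general theorems, Section 3 treats trigonometric regression, and Section 4 concludes. All proofs are in the Appendix.

## 2 Method

Section 2.1 formulates PanIC without compactness, and Section 2.2 introduces the regression problems. The characterizations are stated in Section 2.3. The estimator of the interpolation radius is constructed in Section 2.4.

### 2.1 PanIC

Let $E$ be a real separable Banach space. Fix $b>0$ and put $\mathbb T_k=\{\beta\in E:\|\beta\|\le k\}$ for $k\in[0,b]$. We observe independent copies $Z_1,\dots,Z_n$ of a random element $Z$. The loss $\ell(z;\beta)$, $\beta\in\mathbb T_b$, satisfies the following conditions.

- **A1**: $\ell(z;\beta)$ is measurable in $z$ and convex in $\beta$.
- **A2**: $\mathbb E\{\ell(Z;0)^2\}<\infty$.
- **A3**: $|\ell(z;\beta)-\ell(z;\tau)|\le\mathcal G(z)\|\beta-\tau\|$, where $\mathbb E\{\mathcal G(Z)^2\}<\infty$.

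These are the conditions of Zhang and Nguyen (2024), with convexity in place of compactness. Write $r(\beta)=\mathbb E\ell(Z;\beta)$ and $R_n(\beta)=n^{-1}\sum_{i\le n}\ell(Z_i;\beta)$, and let
$$m(k)=\inf_{\mathbb T_k}r,\qquad m_n(k)=\inf_{\mathbb T_k}R_n .$$
Both functions are non-increasing and Lipschitz in $k$. Given a penalty $P_{k,n}$ that is continuous and increasing in $k$, the optimal index and its PanIC estimator are
$$k^*=\min\{k:m(k)=m(b)\},\qquad \hat K_n=\min\operatorname*{arg\,min}_{k\in[0,b]}\{m_n(k)+P_{k,n}\}.$$

We use a penalty that measures the overfitting of the largest ball. Fix a dense sequence $(\tau_j)$ in $\mathbb T_b$ and any $\kappa>0$. Put $a_n=\sqrt{\log(2n)/n}$ and
$$\Delta_n=\min_{j\le n}R_n(\tau_j)-m_n(b),\qquad \lambda_n=\kappa(\Delta_n+a_n)^{1/2},\qquad P_{k,n}=\lambda_n(1+k).\tag{1}$$

### 2.2 Regression Problems

Let $B^*$ be the closed unit ball of the dual space $E^*$. It is compact and metrizable in the weak\* topology, and we give it the corresponding Borel $\sigma$-algebra. Write $f_\beta(x)=\langle x,\beta\rangle$. For the Lasso, $E=l_1$, and an element of $B^*$ is a sequence of covariates bounded by one.

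A *regression problem* is a pair $(\mu,\beta^*)$, where the design $\mu$ is a probability measure on $B^*$ and $\beta^*\in\mathbb T_b$. The observation $Z=(X,Y)$ has law
$$\Pi_{\mu,\beta^*}(dx,dy)=\mu(dx)\,Q_{f_{\beta^*}(x)}(dy).$$
The known *family* $(Q_t)$ is one of four: $N(t,1)$; Bernoulli with mean $(1+e^{-t})^{-1}$; Poisson with mean $e^t$; or Gamma with mean $e^t$ and fixed shape. The loss is the squared error in the first case and the negative log-likelihood otherwise. The problem is *identified* if $f_\beta=0$ $\mu$-a.e. implies $\beta=0$.

Conditions A1–A3 hold for each family, and $t\mapsto Q_t$ is continuous in the total variation distance $d(P,P')=\sup_A|P(A)-P'(A)|$. The expected loss of a predictor $s$ under $Q_t$ is stationary at $s=t$, and its second derivative is positive and continuous in $(s,t)$. Hence there are constants $c_b,C_b>0$ such that, on $\mathbb T_b$,
$$c_b\|f_\beta-f_{\beta^*}\|^2_{L^2(\mu)}\le r(\beta)-r(\beta^*)\le C_b\|f_\beta-f_{\beta^*}\|^2_{L^2(\mu)}.\tag{2}$$
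Thus $k^*$ is the least $k$ for which $f_{\beta^*}$ lies in the $L^2(\mu)$ closure of $\{f_\beta:\beta\in\mathbb T_k\}$.

Two further radii are needed. The *norm of the optimal model* is
$$k_+=\inf\{\|\beta\|:f_\beta=f_{\beta^*}\ \mu\text{-a.e.}\},$$
which equals $\|\beta^*\|$ in identified problems. For a finite set $F\subset B^*$, let
$$\iota(F)=\inf\{\|\beta\|:f_\beta=f_{\beta^*}\text{ on }F\}=\sup\{\langle x,\beta^*\rangle:x\in B^*\cap\operatorname{span}F\}.\tag{3}$$
The second equality is the dual formula for a quotient norm. Rational combinations suffice in the supremum, so $\iota(\{x_1,\dots,x_N\})$ is a Borel function of $(x_1,\dots,x_N)$. The *interpolation radius* is the increasing limit
$$k_-=\lim_{N\to\infty}\iota(\{X_1,\dots,X_N\}),$$
which is almost surely constant by the Hewitt–Savage law. For the Lasso, it is the limiting value of basis pursuit on noiseless data.

None of the three radii depends on the family, and
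$$k_-\le k^*\le k_+.\tag{4}$$
For the first inequality, take $\beta_j\in\mathbb T_{k^*}$ with $f_{\beta_j}\to f_{\beta^*}$ $\mu$-a.e. Almost surely, each $x\in B^*$ in the span of the sample then has $\langle x,\beta^*\rangle=\lim_j\langle x,\beta_j\rangle\le k^*$. The second inequality is immediate. If $\mu$ has finite support $F$, all three radii equal $\iota(F)$.

### 2.3 Consistency

For a Borel set $\mathcal X\subset B^*$, let $\mathcal P(\mathcal X)$ be the class of problems with $\mu(\mathcal X)=1$. For example, $\mathcal X$ may consist of the vectors of values of a fixed dictionary of functions. A quantity is *estimable* on a class if some sequence of measurable statistics $T_n(Z_1,\dots,Z_n)$ converges to it in probability for each problem in the class.

**Theorem 1.** *Let $\mathcal X\subset B^*$ be Borel, and let $\theta$ be either $k^*$ or $k_+$.*

1. *In linear regression, $k_-$ is estimable on $\mathcal P(B^*)$.*
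2. *For each of the four families, if $k_-<\theta$ for one problem in $\mathcal P(\mathcal X)$, then $\theta$ is not estimable on $\mathcal P(\mathcal X)$.*

*In linear regression, therefore, $\theta$ is estimable on $\mathcal P(\mathcal X)$ if and only if $\theta=k_-$ throughout $\mathcal P(\mathcal X)$.*

When the covariates are unrestricted, the answer depends only on the isomorphism class of $E$.

**Theorem 2.** *Fix one of the four families. The following are equivalent.*

1. *$E$ has no subspace isomorphic to $l_1$.*
2. *With the penalty (1), $\hat K_n\to k^*$ in probability for every loss and distribution satisfying A1–A3.*
3. *$k^*$ is estimable on $\mathcal P(B^*)$.*
4. *$k_-=k^*$ for every regression problem.*

**Theorem 3.** *Fix one of the four families. The following are equivalent.*

1. *$E$ is reflexive.*
2. *With the penalty (1), $\hat K_n\to k_+$ in probability for every regression problem.*
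3. *$\|\beta^*\|$ is estimable on the class of identified problems.*

Table 1 lists some consequences. The spaces in its second row are non-reflexive and have separable duals, so they do not contain $l_1$.

**Table 1.** Estimability on $\mathcal P(B^*)$ for some infinite-dimensional norms.

| Norm | Index $k^*$ | Norm $k_+$ |
|---|---|---|
| Ridge, separable kernel norms, $l_q$ with $1<q<\infty$ | yes | yes |
| Supremum norm on $c_0$, spectral norm on compact operators on $l_2$ | yes | no |
| Lasso, group Lasso with infinitely many groups, nuclear norm | no | no |

*Remark*:

i) The criterion in Theorem 1 is weaker than a uniform law of large numbers. Take $E=C[0,1]$ and let $\mathcal X$ be the set of point evaluations. The unit ball fits every sign pattern, yet all three radii equal the maximum of $|\beta^*|$ on the support of the design.

ii) The penalty (1) must depend on the data. For $E=c_0$, every deterministic penalty with $0\le P_{k,n}\le\varepsilon_n\to0$ is inconsistent in some linear regression (Section A.6).

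### 2.4 Computation

Algorithm 1 defines the estimator in Theorem 1(1). It estimates a growing list of lower bounds obtained from the dual formula (3). Its purpose is to establish existence, and we make no claim about its efficiency.

> **Algorithm 1.** Estimating the interpolation radius.
>
> 1. Enumerate all triples $(N_j,C_j,\gamma_j)$, where $N_j\in\mathbb N$, $C_j$ is a finite subset of $\mathbb Q^{N_j}$ containing $0$, and $\gamma_j$ belongs to a fixed countable dense subset of $E$. Put $L_j=\max_{c\in C_j}\|c\|_2$.
> 2. For a block $(x_i,y_i)_{i\le N_j}$, take the lexicographically first $c\in C_j$ that maximizes $\langle\sum_ic_ix_i,\gamma_j\rangle$ subject to $\|\sum_ic_ix_i\|\le1$. Set $\Phi_j=\sum_ic_iy_i$.
> 3. Let $J_n$ be the largest $J\ge0$ with $\sum_{j\le J}N_j^2(1+L_j^2)\le\sqrt n$. For $j\le J_n$, let $\bar\Phi_{j,n}$ be the average of $\Phi_j$ over $\lfloor n/N_j\rfloor$ disjoint blocks of the sample.
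> 4. Return $\tilde K_n=\max_{j\le J_n}\bar\Phi_{j,n}$, or $0$ if $J_n=0$.

## 3 Case Study

The negative parts of Theorems 1–3 use discrete designs, and those in Theorem 1 need not identify the coefficients. We now show that the Lasso fails without either feature.

### 3.1 Setup

Let $U\in[0,1]$ have density $p$, and use the trigonometric functions of $U$ as covariates. Thus $E=l_1$ and
$$f_\beta(u)=\beta_0+\sum_{j\ge1}\{\beta_{2j-1}\cos(2\pi ju)+\beta_{2j}\sin(2\pi ju)\}.$$
We write $\Pi_{p,\beta}$ for the law of $(U,Y)$.

Let $\mathcal D$ be the set of continuous probability densities on $[0,1]$ that vanish at $0$ and nowhere else, with the supremum norm. Put
$$\Omega=\mathcal D\times\{\beta\in l_1:\|\beta\|_1<b\},$$
with the maximum of the two metrics. This is a $G_\delta$ subset of a complete metric space. Hence a meagre subset of $\Omega$, that is, a countable union of nowhere dense sets, has a dense complement. For $\alpha\in(0,1]$, let
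$$g_\alpha(\beta)=\alpha\|\beta\|_1+(1-\alpha)\|\beta\|_2^2 .$$
This is the index of the smallest Lasso ($\alpha=1$) or elastic-net ($\alpha<1$) model containing $\beta$.

### 3.2 Results and Discussion

**Theorem 4.** *Fix one of the four families.*

1. *Every $(p,\beta^*)\in\Omega$ is identified and has $k^*=k_+=\|\beta^*\|_1$. There is an estimator $\hat\beta_n$ with $\|\hat\beta_n-\beta^*\|_q\to0$ in probability throughout $\Omega$, for every $q>1$.*
2. *For every $\alpha\in(0,1]$ and every estimator $(T_n)$, the set of problems at which $T_n\to g_\alpha(\beta^*)$ in probability is meagre in $\Omega$.*
3. *For $0<\varepsilon<b/2$, no sequence of tests is consistent on $\Omega$ for deciding between $\|\beta^*\|_1<\varepsilon$ and $\|\beta^*\|_1>b-\varepsilon$.*

The theorem covers cross-validation, sieves and data-driven penalties alike. The mechanism is as follows. A small function with irregular signs can have a large $l_1$ norm. A fast square wave with the same envelope has a small $l_1$ norm, and agrees with that function on a finely spread set. A design concentrated on this set is difficult to distinguish from the original design.

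The interpolation radius is explicit here. By Kronecker's theorem, the vectors $(\cos2\pi jU_i)_{i\le N}$, $j\ge1$, are almost surely dense in $[-1,1]^N$. Formula (3) then gives $k_-=\|f_{\beta^*}\|_\infty$. Algorithm 1 therefore recovers the supremum of the regression function.

The assumptions on the design leave little room. In linear regression, $\|\beta^*\|_1$ becomes estimable if $p\in\mathcal D$ is known. It also becomes estimable if $p$ is unknown, continuous and positive on all of $[0,1]$. Both statements are proved in Section A.6.

## 4 Conclusion

With infinitely many covariates, the choice of regularizer decides whether the norm of the optimal model can be learned. The only obstruction to estimating the optimal index is a copy of $l_1$, and without one the criterion (1) is consistent. Estimating the norm itself requires reflexivity.

Two questions remain. We proved that $k_-$ is always estimable only for linear regression, and we do not know whether this holds for logistic regression. It would also be useful to characterize the dictionaries that behave like the trigonometric system when only designs with almost everywhere positive densities are allowed.

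## A Proofs

### A.1 Cited Results

Besides textbook facts, we use the following results.

- **E1** (Rosenthal, 1974). If $E$ does not contain $l_1$, every bounded sequence in $E$ has a weakly Cauchy subsequence.
- **E2** (van Handel, 2013, Thm. 1.3). Let $\mathcal F$ be a uniformly bounded class of Borel functions on a Polish space, with a countable subset that is dense for pointwise convergence. If $\mathcal F$ is totally bounded in $L^1(\mu)$ for every probability measure $\mu$, then the strong law of large numbers holds uniformly over $\mathcal F$ under every $\mu$.
- **E3** (Clarke, 1983, Thm. 2.7.2). Suppose that A1–A3 hold on all of the separable space $E$, and let $\zeta\in\partial r(\beta)$. There is a map $\xi$ with $\xi(Z)\in\partial\ell(Z;\beta)$ almost surely such that $\langle\xi(Z),v\rangle$ is integrable, with mean $\langle\zeta,v\rangle$, for each $v\in E$.
- **E4** (Pełczyński, 1968; see also Hagler, 1973). If a separable Banach space contains $l_1$, it admits a bounded linear surjection onto $C[0,1]$.
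- **E5** (Helly's lemma). If $u\in E^{**}$, $\|u\|<\delta$ and $F\subset E^*$ is finite, then some $e\in E$ with $\|e\|<\delta$ agrees with $u$ on $F$.

### A.2 Proof of Theorem 1

*Part 1.* The vector $c$ in Algorithm 1 is a Borel function of the covariates alone. Hence, by (3),
$$\mathbb E\Phi_j=\mathbb E\Big\langle\sum_ic_iX_i,\beta^*\Big\rangle\le\mathbb E\,\iota(\{X_1,\dots,X_{N_j}\})\le k_- .$$
Since $c$ is optimal for $\gamma_j$, we also have
$$\mathbb E\Phi_j\ge\mathbb E\max\Big\{\Big\langle\sum_ic'_iX_i,\beta^*\Big\rangle:c'\in C_j,\ \Big\|\sum_ic'_iX_i\Big\|\le1\Big\}-2\|\gamma_j-\beta^*\|.$$
For fixed $N$, the constraint defines a convex neighbourhood of $0$ in $\mathbb R^N$, in which rational points are dense. The maximum is therefore non-negative and increases to $\iota(\{X_1,\dots,X_N\})$ as the finite set increases to $\mathbb Q^N$. Monotone convergence, first in this set and then in $N$, gives $\sup_j\mathbb E\Phi_j=k_-$.

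By the Cauchy–Schwarz inequality, $\mathbb E\Phi_j^2\le L_j^2N_j\mathbb EY^2$. Also, $\lfloor n/N_j\rfloor\ge n/(2N_j)$ for $j\le J_n$. Therefore
$$\mathbb E\max_{j\le J_n}(\bar\Phi_{j,n}-\mathbb E\Phi_j)^2\le\frac{2\mathbb EY^2}{n}\sum_{j\le J_n}N_j^2L_j^2\le\frac{2\mathbb EY^2}{\sqrt n}.$$
Since $J_n\to\infty$, it follows that $\tilde K_n\to k_-$ in probability.

*Part 2.* Fix $(\mu,\beta^*)\in\mathcal P(\mathcal X)$ and numbers with $k_-(\mu)<c<c'<\theta(\mu)$. The vector $\beta^*$ stays fixed, and we omit it from the notation. Suppose that $(T_n)$ is consistent for $\theta$ on $\mathcal P(\mathcal X)$. We construct a design under which it oscillates. The definitions of $k^*$ and $k_+$ give
$$\theta\big((1-\delta)\nu+\delta\mu\big)\ge\theta(\mu)\tag{5}$$
for every design $\nu$ and every $\delta\in(0,1]$.

Let $X_1,X_2,\dots$ be independent with law $\mu$. Call a finite set $F\subset\mathcal X$ *safe* if $\iota(F\cup\{X_1,\dots,X_N\})\le k_-(\mu)$ almost surely for all $N\ge0$. The empty set is safe. By Fubini's theorem, if $F$ is safe, then $F\cup\{X_1,\dots,X_N\}$ is almost surely safe.

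Let $\nu_0$ be a point mass with safe support, and put $n'_{-1}=0$. Suppose that $\nu_j$ has been constructed with finite, safe support. Then $\theta(\nu_j)\le k_-(\mu)<c$, so there is $n_j>n'_{j-1}$ with
$$\Pi_{\nu_j}^{n_j}(T_{n_j}<c)>0.9.\tag{6}$$
Put $\delta_j=2^{-j}/(20n_j)$ and $\nu'=(1-\delta_j)\nu_j+\delta_j\mu$. By (5), there is $n'_j>n_j$ with $\Pi_{\nu'}^{n'_j}(T_{n'_j}>c')>0.9$.

Let $\nu'_N=(1-\delta_j)\nu_j+\delta_j\hat\mu_N$, where $\hat\mu_N$ is the empirical measure of $X_1,\dots,X_N$. To draw $n$ covariates from $\nu'_N$, first attach to each an independent uniform index in $\{1,\dots,N\}$, to be used if the second mixture component is selected. Given that these indices are distinct, and averaging over the $X_i$, the covariates are independent with law $\nu'$. Hence
$$d\big(\mathbb E\,\Pi^n_{\nu'_N},\Pi^n_{\nu'}\big)\le n^2/N .$$
For large $N$, some realization $\nu_{j+1}$ of $\nu'_N$ thus has safe support and satisfies
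$$\Pi_{\nu_{j+1}}^{n'_j}(T_{n'_j}>c')>0.9.\tag{7}$$

As $d(\nu_j,\nu_{j+1})\le\delta_j$, the designs converge to a design $\nu_\infty$ on $\mathcal X$, and $d(\nu_j,\nu_\infty)\le0.1/n_j$. We have $d(\Pi^n_\nu,\Pi^n_{\tilde\nu})\le n\,d(\nu,\tilde\nu)$ and $n'_j<n_{j+1}$. Under $\nu_\infty$, the events in (6) and (7) therefore have probability above $0.8$ for all $j$. So $T_n$ converges in probability to no constant, which is a contradiction. ∎

### A.3 Proof of Theorem 2

The implication (2)⇒(3) is immediate, and (3)⇒(4) follows from Theorem 1(2) and the inequality $k_-\le k^*$.

*(4)⇒(1).* Suppose that $E$ contains $l_1$. By E4, there is a linear surjection $S:E\to C[0,1]$ with $\|S\|\le1/2$. By the open mapping theorem, there is $M\ge2$ such that each $g\in C[0,1]$ has a preimage of norm at most $M\|g\|_\infty$. Put $s=b/M$. Choose $\beta^*\in\mathbb T_b$ such that $S\beta^*$ equals $s$ at $0$ and vanishes on $[1/2,1]$.

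Let $W$ be uniform on $[1/2,1]$, and let $\sigma$ be an independent uniform sign. Define $X\in B^*$ by
$$\langle X,\beta\rangle=(S\beta)(W)+M^{-1}\sigma\,(S\beta)(0).$$
Then $f_{\beta^*}(X)=s\sigma/M$, and orthogonality gives
$$\|f_\beta-f_{\beta^*}\|_{L^2(\mu)}\ge M^{-1}|(S\beta)(0)-s| .$$
Since $|(S\beta)(0)|\le\|\beta\|/2$, we obtain $k^*\ge2s$.

On the other hand, $W_1,\dots,W_N$ are almost surely distinct. Some continuous $g$ with $\|g\|_\infty=s/M$ then satisfies $g(0)=0$ and $g(W_i)=s\sigma_i/M$ for all $i\le N$. It has a preimage of norm at most $s$, which interpolates $f_{\beta^*}$ on the sample. Thus $k_-\le s<k^*$.

*(1)⇒(2).* We proceed in three steps.

**Step 1: a law of large numbers in $E^*$.** By E1, every sequence in the class $\{f_\beta:\|\beta\|\le1\}$ has a subsequence that converges pointwise on $B^*$. By dominated convergence, the class is totally bounded in every $L^1(\mu)$, so E2 applies.

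Let $\xi$ be a weak\* measurable map into $E^*$ with $\|\xi(Z)\|\le\mathcal G(Z)$ and weak\* mean $\zeta$. Put $\bar\xi_n=n^{-1}\sum_i\xi(Z_i)$. Applying E2 to $L^{-1}\xi\,\mathbf 1\{\mathcal G\le L\}$ gives, almost surely,
$$\limsup_n\|\bar\xi_n-\zeta\|\le2\,\mathbb E[\mathcal G\,\mathbf 1\{\mathcal G>L\}].$$
Letting $L\to\infty$ shows that $\|\bar\xi_n-\zeta\|\to0$ almost surely.

**Step 2: $m_n(k)\to m(k)$ almost surely for each $k$.** The strong law at near-minimizers gives $\limsup_nm_n(k)\le m(k)$. For the reverse inequality, extend the loss to $E$ as
$$\inf_{\tau\in\mathbb T_b}\{\ell(z;\tau)+\mathcal G(z)\|\beta-\tau\|\}.$$
This extension preserves A1–A3.

Fix $\varepsilon>0$. By Ekeland's variational principle, some $\beta_\varepsilon\in\mathbb T_k$ minimizes $r+\varepsilon\|\cdot-\beta_\varepsilon\|$ over $\mathbb T_k$. The sum rule for subdifferentials yields $\zeta\in\partial r(\beta_\varepsilon)$ with $\langle\zeta,\beta-\beta_\varepsilon\rangle\ge-2b\varepsilon$ on $\mathbb T_k$. Take $\xi$ from E3. Then $\|\xi(Z)\|\le\mathcal G(Z)$, and convexity gives
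$$m_n(k)\ge R_n(\beta_\varepsilon)+\inf_{\beta\in\mathbb T_k}\langle\bar\xi_n,\beta-\beta_\varepsilon\rangle\ge R_n(\beta_\varepsilon)-2b\varepsilon-2b\|\bar\xi_n-\zeta\|.$$
By Step 1, $\liminf_nm_n(k)\ge m(k)-2b\varepsilon$. Now let $\varepsilon\to0$.

**Step 3: selection.** The losses on $\mathbb T_b$ have the square-integrable envelope $|\ell(\cdot;0)|+b\mathcal G$. Symmetrization and the maximal inequality for Rademacher sums give
$$D_n:=\max_{j\le n}|R_n(\tau_j)-r(\tau_j)|=O_{\mathbb P}(a_n).\tag{8}$$
Hence $\min_{j\le n}R_n(\tau_j)\to m(b)$ in probability. By Step 2, $\Delta_n$ and $\lambda_n$ tend to zero in probability.

Fix $\delta>0$ and write $I_n(k)=m_n(k)+P_{k,n}$. For all $k\in[0,k^*-\delta]$, if there are any,
$$I_n(k)-I_n(k^*)\ge m_n(k^*-\delta)-m_n(k^*)-b\lambda_n .$$
The right side tends in probability to $m(k^*-\delta)-m(k^*)>0$.

Next choose deterministic $\beta_n\in\mathbb T_{k^*}$ with $r(\beta_n)\le m(b)+1/n$. Chebyshev's inequality gives $m_n(k^*)\le R_n(\beta_n)=m(b)+O_{\mathbb P}(n^{-1/2})$. The definition of $\Delta_n$ gives $m_n(b)\ge m(b)-D_n-\Delta_n$. Thus
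$$0\le m_n(k^*)-m_n(b)\le\Delta_n+O_{\mathbb P}(a_n)=\lambda_n^2\,O_{\mathbb P}(1).$$
Uniformly over $k\in[k^*+\delta,b]$, we obtain $I_n(k)-I_n(k^*)\ge\lambda_n\{\delta-\lambda_nO_{\mathbb P}(1)\}$. This is positive with probability tending to one. Therefore $\mathbb P(|\hat K_n-k^*|\ge\delta)\to0$. ∎

### A.4 Proof of Theorem 3

If $E$ is reflexive, it does not contain $l_1$. Moreover, the continuous convex function $r$ attains its infimum on the weakly compact set $\mathbb T_{k^*}$, so $k^*=k_+$ by (2). Theorem 2 now gives the implication (1)⇒(2). The implication (2)⇒(3) is immediate.

For (3)⇒(1), suppose that $E$ is not reflexive and that $(T_n)$ is consistent for $\|\beta^*\|$ on identified problems. To a sequence $\mathbf x=(x_i)_{i\ge1}$ in $B^*$ we associate the design giving mass $2^{-i}$ to its $i$th term. Call $\mathbf x$ *norming* if $\sup_i\langle x_i,\tau\rangle=\|\tau\|$ for all $\tau\in E$. Norming sequences exist by separability, and they give identified problems.

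Give $(B^*)^{\mathbb N}$ the product of the *discrete* topologies. Then $(B^*)^{\mathbb N}\times\mathbb T_b$ is completely metrizable, and $\Pi_{\mathbf x,\beta}$ is continuous on it in total variation. The subset
$$\Lambda=\{(\mathbf x,\beta):\mathbf x\text{ is norming},\ \|\beta\|<b/3\}$$
is a $G_\delta$, because the norming condition need only be checked on a countable dense set. So $\Lambda$ is a non-empty Baire space. Let
$$F_N=\{(\mathbf x,\beta):\Pi^n_{\mathbf x,\beta}(T_n\le b/2)\ge1/2\text{ for all }n\ge N\}.$$
Membership of $F_N$ is preserved under total variation limits of the laws. In particular these sets are closed, and by consistency they cover $\Lambda$.

By Baire's theorem, some $F_N$ contains a non-empty relatively open subset of $\Lambda$. Thus there are $x_1,\dots,x_M\in B^*$, $\gamma\in E$ and $\delta>0$, with $\|\gamma\|+\delta<b/3$, such that
$$(\mathbf x',\beta)\in F_N\quad\text{whenever }\mathbf x'\text{ is norming and begins with }x_1,\dots,x_M,\text{ and }\|\beta-\gamma\|<\delta.\tag{9}$$

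Since $E$ is infinite-dimensional, there is $v\in E$ annihilated by $x_1,\dots,x_M$ with $\|\gamma+v\|=b$. There is also $u\in E^{**}\setminus E$ that vanishes at $x_1,\dots,x_M$ and has $\|u\|<\delta$. To obtain it, take any element of $E^{**}\setminus E$, subtract the vector supplied by E5, and rescale. Let
$$H=\{x\in E^*:\langle x,v\rangle=u(x)\}.$$
A vector of $E$ that vanishes on $H$ is a multiple of $v-u\notin E$, and hence is zero. Extend $x_1,\dots,x_M$ to a weak\* dense sequence $\mathbf x$ in $H\cap B^*$. The problem $(\mathbf x,\gamma+v)$ is then identified.

For $L\ge M$, E5 gives $u_L\in E$ with $\|u_L\|<\delta$ and $\langle x_i,u_L\rangle=u(x_i)=\langle x_i,v\rangle$ for $i\le L$. Let $\mathbf x^L$ consist of $x_1,\dots,x_L$ followed by a norming sequence. By (9), $(\mathbf x^L,\gamma+u_L)\in F_N$. Its law is within $2^{-L}$ of the law of $(\mathbf x,\gamma+v)$. Hence $(\mathbf x,\gamma+v)\in F_N$, which contradicts $T_n\to\|\gamma+v\|=b$. ∎

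### A.5 Proof of Theorem 4

We first show that any open set of problems can imitate a translate of one of its open subsets, with a translation of prescribed $l_1$ length.

**Lemma 1.** *Let $O\subset\Omega$ be non-empty and open, and let $t,\eta>0$. There are a non-empty open set $O'\subset O$ and $h\in l_1$, with $\|h\|_1=t$ and $\|h\|_2\le\eta$, such that the following holds. For each $(p,\beta)\in O'$, there is a sequence $(p_J,\beta^J)$ in $O$ with*
$$\lim_{J\to\infty}\Pi^n_{p_J,\beta^J}(A)=\Pi^n_{p,\beta+h}(A)$$
*for every $n$ and every Borel set $A$.*

*Proof.* Choose $(p^\circ,\beta^\circ)\in O$ and $\varepsilon>0$ such that the ball of radius $8\varepsilon$ about this point in $\mathcal D\times l_1$ lies in $O$. Let $O'$ be the open ball of radius $\varepsilon$. Choose $a\in(0,1/3)$ with $p^\circ<\varepsilon$ on $[0,3a]$.

For a 1-periodic function $f$, let $\|f\|_{\mathrm W}=\sum_{j\in\mathbb Z}|\hat f(j)|$ be its Wiener norm. This norm is submultiplicative, finite for smooth $f$, and unchanged when $f(u)$ is replaced by $f(Mu)$ with $M\in\mathbb N$. Also,
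$$\|f_\beta\|_\infty\le\|f_\beta\|_{\mathrm W}\le\|\beta\|_1\le\sqrt2\,\|f_\beta\|_{\mathrm W}.$$
We use Fejér's lemma: for bounded periodic $f$, the functions $f(Mu)$ converge weak\* in $L^\infty[0,1]$ to the mean of $f$.

Fix smooth 1-periodic functions $\psi,\chi,\varphi$. We require $\psi$ and $\chi$ to be non-negative and non-zero, with supports within $[0,1]$ contained in $[a,2a]$ and $[1/3,2/3]$, respectively. We require $\varphi=1$ on $[0,1/3]$ and $\varphi=-1$ on $[1/2,5/6]$.

**Step 1: the vector $h$.** Put $w_M(u)=\psi(u)\chi(Mu)$. This function is supported in the disjoint intervals
$$C_l=\Big[\frac{l+1/3}M,\frac{l+2/3}M\Big],\qquad 0\le l<M,$$
and $\|w_M\|_{\mathrm W}\le\|\psi\|_{\mathrm W}\|\chi\|_{\mathrm W}$. For signs $\sigma_l$, the function $w_M^\sigma=\sum_l\sigma_lw_M\mathbf 1_{C_l}$ is smooth.

If $0\le j<M$, the phase $2\pi ju$ stays on $C_l$ within $\pi/3$ of its value at the midpoint. Hence
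$$\Big|\int_{C_l}w_M(u)e^{-2\pi\mathrm iju}\,du\Big|\ge\frac12\int_{C_l}w_M .$$
For independent uniform signs, the Khintchine and Cauchy–Schwarz inequalities give $\mathbb E|\widehat{w^\sigma_M}(j)|\ge cM^{-1/2}\int w_M$, with an absolute constant $c>0$. Summing over these $j$,
$$\mathbb E\|w_M^\sigma\|_{\mathrm W}\ge c\sqrt M\int w_M\longrightarrow\infty,$$
because $\int w_M\to\int\psi\int\chi>0$.

We may therefore fix $M$, signs $\sigma_l$ and a scalar $s>0$ such that $f_h=sw_M^\sigma$ has $\|h\|_1=t$, while $w=sw_M$ satisfies
$$\sqrt2\,\|w\|_{\mathrm W}\|\varphi\|_{\mathrm W}<\min(\varepsilon,\eta).\tag{10}$$
Since $|f_h|=w$ and $\|\varphi\|_{\mathrm W}\ge1$, Parseval's identity gives $\|h\|_2\le\sqrt2\|w\|_\infty\le\eta$.

**Step 2: the imitating problems.** Choose a continuous $\sigma:[0,1]\to[-1,1]$ that equals $\sigma_l$ on $C_l\cap[a,2a]$ and vanishes on $[3a,1]$. Then $f_h=\sigma w$, and $|\sigma|=1$ wherever $w\ne0$. Let $\rho$ be continuous and 1-periodic, with values in $[0,4]$ and mean one, and with $\rho=0$ on $[1/3,1]$. Define
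$$v(u,z)=1-|\sigma(u)|+\sigma^+(u)\rho(z)+\sigma^-(u)\rho(z-\tfrac12),$$
where $\sigma^\pm$ are the positive and negative parts of $\sigma$. Then $0\le v\le4$, and $v=1$ for $u\ge3a$. Furthermore,
$$v(u,z)>0\quad\Longrightarrow\quad w(u)\varphi(z)=f_h(u).\tag{11}$$
Indeed, both sides vanish if $w(u)=0$. Otherwise $\sigma(u)=\pm1$, and $v(u,z)>0$ forces $\varphi(z)=\sigma(u)$.

Write $v_J(u)=v(u,Ju)$. By Fejér's lemma, $v_J\to1$ weak\*. Given $(p,\beta)\in O'$, define
$$q_J=p\,\{(1-J^{-1})v_J+J^{-1}\},\qquad p_J=\frac{q_J}{\int q_J},\qquad f_{\beta^J}(u)=f_\beta(u)+w(u)\varphi(Ju).$$
Then $p_J\in\mathcal D$ and $\int q_J\to1$. Also $|q_J-p|\le3p\,\mathbf 1_{[0,3a]}<6\varepsilon$, and $\|\beta^J-\beta\|_1<\varepsilon$ by (10). Hence $(p_J,\beta^J)\in O$ for all large $J$.

**Step 3: convergence.** By (11),
$$\Big(\int q_J\Big)\,\Pi_{p_J,\beta^J}(du,dy)=(1-J^{-1})\,v_J(u)\,\Pi_{p,\beta+h}(du,dy)+J^{-1}\,\Pi_{p,\beta^J}(du,dy).$$
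For fixed $n$ and $A$, it follows that
$$\Pi^n_{p_J,\beta^J}(A)=\int_A\prod_{i\le n}v_J(u_i)\,d\Pi^n_{p,\beta+h}+o(1).$$
The products $\prod_iv_J(u_i)$ are bounded by $4^n$, and converge to $1$ when tested against products of integrable functions. They therefore converge to $1$ weak\* in $L^\infty([0,1]^n)$. Integrating out the responses completes the proof. ∎

*Part 1.* Suppose that $\beta^{(j)}\in\mathbb T_b$ and $f_{\beta^{(j)}}\to f_{\beta^*}$ in $L^2(p)$. Since $p>0$ almost everywhere and the functions are uniformly bounded, they also converge in $L^2[0,1]$. So $\beta^{(j)}\to\beta^*$ in $l_2$. As the sequence is bounded in $l_1$, it converges in $l_q$ for every $q>1$. Fatou's lemma gives $\|\beta^*\|_1\le\liminf_j\|\beta^{(j)}\|_1$, whence $k^*=k_+=\|\beta^*\|_1$. Identification follows from the uniqueness of Fourier coefficients.

Let $\hat\beta_n$ be the first minimizer of $R_n$ among $\tau_1,\dots,\tau_n$. The bound (8) does not depend on the geometry of $E$, and it gives $r(\hat\beta_n)\to r(\beta^*)$ in probability. By (2) and the preceding paragraph, $\hat\beta_n$ is consistent in $l_q$.

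*Part 2.* Write $g=g_\alpha$, and let $G$ be the set on which $T_n$ is consistent. The law $\Pi_{p,\beta}$ is continuous on $\Omega$ in total variation. Hence $\mathbb E_{p,\beta}\min\{1,|T_n-g(\beta)|\}$ is continuous, and $G$ is Borel.

Suppose that $G$ is not meagre. Borel sets have the Baire property, so there is an open ball $V$ such that $V\setminus G$ is meagre. Let its centre be $(p^\circ,\beta^\circ)$ and its radius be $2t$, where we may assume $\|\beta^\circ\|_1+2t<b$.

If $\|h\|_1=t$ and $\|h\|_2\le\eta$, then
$$\|\beta^\circ+h\|_1\ge\|\beta^\circ\|_1+t-2\sum_j\min(|\beta_j^\circ|,\eta),\qquad\|\beta^\circ+h\|_2^2\ge\|\beta^\circ\|_2^2-2b\eta .$$
Fix $\eta$ so small that these bounds imply $g(\beta^\circ+h)>g(\beta^\circ)+3\alpha t/4$. Put $c=g(\beta^\circ)+\alpha t/2$. Since $g$ is Lipschitz on $\mathbb T_b$, there is a concentric open ball $V_1$, of radius less than $t$, such that
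$$g(\beta)<c<g(\beta+h)\quad\text{for all }(p,\beta)\in V_1\text{ and all such }h.\tag{12}$$

The closed sets
$$F_N=\{(p,\beta)\in\Omega:\Pi^n_{p,\beta}(T_n\le c)\ge1/2\text{ for all }n\ge N\}$$
cover the non-meagre set $G\cap V_1$. So some $F_N$ contains a non-empty open set $O\subset V_1$. Apply Lemma 1 to $O,t,\eta$, and let
$$O''=\{(p,\beta+h):(p,\beta)\in O'\}.$$
This is a non-empty open subset of $V$. Passing to the limit in Lemma 1, separately for each $n\ge N$, shows that $O''\subset F_N$. But $g>c$ on $O''$ by (12), so $O''$ is disjoint from $G$. This contradicts the meagreness of $V\setminus G$.

*Part 3.* Let $A_n$ be events whose probabilities tend to one whenever $\|\beta^*\|_1<\varepsilon$. Define $F_N$ as above, with $A_n$ in place of $\{T_n\le c\}$. By Baire's theorem, some $F_N$ contains a non-empty open subset of $\{\|\beta\|_1<\varepsilon/2\}$. Lemma 1 with $t=b-\varepsilon/2$ gives a problem in $F_N$ whose norm lies in $(b-\varepsilon,b)$. For this problem, the probability of $A_n$ does not tend to zero. ∎

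### A.6 Proofs of the Remarks

*Deterministic penalties on $c_0$.* Take $\beta^*=0$, so that $k^*=0$. Choose increasing $n_j$ with $2^j\varepsilon_{n_j}\to0$ and $2^{-j}n_j\to\infty$. Split the coordinate functionals into blocks of sizes $n_j^3$, and spread mass $2^{-j}$ uniformly on block $j\ge1$. If coordinate $l$ is observed $N_l$ times with mean response $\bar Y_l$, then
$$m_n(k)=\text{const}+n^{-1}\sum_lN_l(|\bar Y_l|-k)_+^2 .$$
Each coordinate observed once, with $|Y|>b$, contributes at least $b^2/(4n)$ to $m_n(b/2)-m_n(b)$. All other contributions are non-negative.

At $n=n_j$, with probability tending to one, block $j$ has no repeated coordinate and has at least $c\,2^{-j}n_j$ such observations, where $c>0$ depends only on $b$. Then $m_{n_j}(b/2)-m_{n_j}(b)>\varepsilon_{n_j}$ for large $j$, and so $\hat K_{n_j}>b/2$. ∎

*Known design.* Let $e_j$ be the $j$th trigonometric function, multiplied by $2$ when $j\ge1$. The statistic
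$$n^{-1}\sum_iY_ie_j(U_i)\mathbf 1\{U_i\ge\delta\}/p(U_i)$$
estimates $\beta_j^*$ with bias at most $2b\delta$ and variance at most $4(1+b^2)/(n\min_{[\delta,1]}p^2)$. Letting $\delta\to0$ slowly gives a known bound $\eta_n\to0$ on the mean absolute error, uniformly in $j$. The sum of the absolute values of the first $\lfloor\eta_n^{-1/2}\rfloor$ estimates is then consistent for $\|\beta^*\|_1$. ∎

*Unknown design without zeros.* Take $\hat\beta_n$ as in the proof of Theorem 4(1), and put $\eta_n=|R_n(\hat\beta_n)-1|+a_n$. Since $r(\beta^*)=1$, the bound (8) gives $\eta_n\to0$ in probability and $r(\hat\beta_n)-1=\eta_nO_{\mathbb P}(1)$. As $p$ is bounded away from zero, $\|\hat\beta_n-\beta^*\|_2=\eta_n^{1/2}O_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality,
$$\sum_{j<\eta_n^{-1/2}}|\hat\beta_{n,j}-\beta_j^*|=\eta_n^{1/4}O_{\mathbb P}(1).$$
Hence $\sum_{j<\eta_n^{-1/2}}|\hat\beta_{n,j}|\to\|\beta^*\|_1$ in probability. ∎

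## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* 18(19), 1–53.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14, 3487–3524.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Davis, W. J. and Lindenstrauss, J. (1972). On total nonnorming subspaces. *Proceedings of the American Mathematical Society* 31, 109–111.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* 22, 106–117.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16, 1390–1420.

Guigues, V., Juditsky, A. and Nemirovski, A. (2017). Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optimization Methods and Software* 32, 1033–1058.

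Hagler, J. (1973). Some more Banach spaces which contain $l^1$. *Studia Mathematica* 46, 35–42.

King, A. J. and Wets, R. J.-B. (1991). Epi-consistency of convex stochastic programs. *Stochastics and Stochastics Reports* 34, 83–92.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* 31, 140–150.

Mak, W.-K., Morton, D. P. and Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24, 47–56.

Massart, P. and Meynet, C. (2011). The Lasso as an $\ell_1$-ball model selection procedure. *Electronic Journal of Statistics* 5, 669–687.

Nguyen, H. D. (2024). PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649.

Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

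Ostrovskii, M. I. (2001). Weak\* sequential closures in Banach space theory and their applications. In *General Topology in Banach Spaces*. Nova Science. arXiv:math/0203139.

Pełczyński, A. (1968). On Banach spaces containing $L_1(\mu)$. *Studia Mathematica* 30, 231–246.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Rosenthal, H. P. (1974). A characterization of Banach spaces containing $l^1$. *Proceedings of the National Academy of Sciences* 71, 2411–2413.

Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. *Journal of Econometrics* 71, 207–225.

Talagrand, M. (1984). Pettis integral and measure theory. *Memoirs of the American Mathematical Society* 51(307).

van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probability Theory and Related Fields* 155, 911–934.

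Westerhout, J., Nguyen, T., Guo, X. and Nguyen, H. D. (2024). On the asymptotic distribution of the minimum empirical risk. *Proceedings of the 41st International Conference on Machine Learning*.

Zhang, Q. and Nguyen, H. D. (2024). Consistent information criteria for regularized regression and loss-based learning problems. arXiv:2404.17181.
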